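# Exponentially Small Regularization Thresholds for Reformulated Multilinear Least-squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andersson, Burdakov, Knutsson and Zikrin obtain starting points for the multilinear least-squares problem by global search in a reformulated problem with a regularization parameter $\mu$. We determine how small $\mu$ must be in the worst case. We consider exactly realizable sequences of $L$ zero-phase sub-filters with at most $2d+1$ taps each, where $d$ is fixed, on sufficiently fine uniform frequency grids. If the number of taps of the whole filter is subexponential in $L$, the critical value of $\mu\in(0,1]$ is $\binom{4d}{2d}^{-L+o(L)}$. Below it, every global minimizer gives an accurate filter. Above it, one instance makes every global minimizer, for every such $\mu$, asymptotically no better than the zero filter. This remains true after any number of steps of alternating least squares with minimum-norm updates.

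**Keywords:** Global optimization; Multilinear least-squares; Filter networks; Regularization; Mahler measure

## 1 Introduction

Consider a sequence of $L$ sub-filters with sampled frequency responses $A_ix_i\in R^m$, and an ideal response $b\in R^m$. Fitting the sequence to $b$ is the multilinear least-squares (MLLS) problem

$$\min_x\ \varepsilon(x)=\frac{\|b-(A_1x_1)\circ\ldots\circ(A_Lx_L)\|^2}{\|b\|^2},\tag{1}$$

where $\circ$ is the component-wise product. With this normalization, the zero filter has error one.

The approach of Norell et al. [10] and Andersson et al. [2] first solves

$$\min_y\ \Phi(y)=\sum_{i=1}^L\left(\|y_i-A_iA_i^\dagger y_i\|^2+\mu\|y_i\|^2\right)\quad\text{s.t.}\quad y_1\circ\ldots\circ y_L=b.\tag{2}$$

It then starts alternating least squares (ALS) from $x_i^0=A_i^\dagger y_i$. The parameter $\mu>0$ is needed to exclude trivial asymptotic solutions. In [2], optimality conditions for the signs of $y$ lead to a global search for (2), which performs well in experiments with $L=5$ and $\mu=0.5$.

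Our aim is to find what this approach can achieve when the global search is perfect. We assume that the optimal value in (1) is zero, that the sub-filters are zero-phase with at most $2d+1$ taps, and that the frequency grid is uniform and sufficiently fine. Let $T$ be the number of taps of the whole filter, and put

$$B=\binom{4d}{2d}.$$

Thus $B=6,\ 70,\ 924$ for three, five and seven taps. We prove the following, where $C$ depends only on $d$.

- If $0<\eta\le1$ and $\mu\le\eta B^{-L}(CLT)^{-4d-1}$, every global minimizer of (2) gives $\varepsilon(x^0)\le\eta$. This holds in any dimension (Theorem 1).
- For every large $L$, there is a one-dimensional filter of length $O(L^2\log L)$ for which every global minimizer gives $\varepsilon(x^0)\ge1-e^{-\sqrt L}$ whenever $B^{-L}e^{C\sqrt L\log L}\le\mu\le1$ (Theorem 2).
- For another one-dimensional filter, with $T=e^{O(\sqrt L\log L)}$, the same lower bound holds at every iterate of ALS with minimum-norm updates (Theorem 3).

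For $T=e^{o(L)}$, the ranges of success and failure therefore meet at $B^{-L+o(L)}$. The two filters do not depend on $\mu$, so tuning $\mu$ within the range of failure does not help.

We know of no earlier quantitative result on the choice of $\mu$ in (2). The closest theory concerns linear convolutional networks. Gunasekar et al. [7] related a quadratic penalty on full-width factors to the $\ell_{2/L}$ quasi-norm of the frequency response, and we use Hölder's inequality in the same way. Kohn et al. [8] related the critical points of such networks to repeated roots; Lemma 3 exhibits a point of this kind. Our guarantee rests on inequalities of Akhtari and Vaaler [1] and Nazarov [9]. Our examples use the products $\prod(1-w^{k_i})$ of Erdős and Szekeres [6], with the triangular multiplicities of Atkinson [3]. The main additional work is to show that approximate factorizations of these products are rigid, and to control the minimizers of (2) for all $\mu$ in the stated range.

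Section 2 describes the filter model and puts (2) in a product form. The guarantee is proved in Section 3. Section 4 constructs the matching example, and Section 5 extends it to ALS. Section 6 contains conclusions.

## 2 Problem reformulation

Sub-filter $i$ is specified by its tap positions, a set $\Gamma_i=-\Gamma_i\subset Z^D$ with $1\le|\Gamma_i|\le2d+1$, where $d\ge1$. Its frequency responses form the space

$$V_i=\operatorname{span}\{\cos(k\cdot\omega):k\in\Gamma_i\}.$$

We put $T=|\Gamma_1+\ldots+\Gamma_L|$. The columns of $A_i$ are the samples of the distinct functions $\cos(k\cdot\omega)$, $k\in\Gamma_i$, on the grid

$$\Omega=\{\pi(2j-1)/n:\ j=1,\ldots,n\}^D,\qquad m=n^D.$$

Vectors in $R^m$ are treated as functions on $\Omega$. We call $b$ *realizable* if $b=z_1^*\cdots z_L^*$ with nonzero $z_i^*\in V_i$.

We write $E$ for the average over $\Omega$, $E_S$ for the average over $S\subset\Omega$, and $P(S)=|S|/m$. The norm is scaled so that $\|f\|^2=Ef^2$, which changes no minimizer. The symbols $\int$ and $\operatorname{meas}$ refer to the uniform probability measure on a torus. Constants, including those in $O(\cdot)$, depend only on $d$.

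A statement holds *on fine grids* if it holds for all $n\ge n_0$, where $n_0$ may depend on the sub-filter sequence, but not on $\mu$ or $y$. We use two standard facts. For trigonometric polynomials of bounded degree, $E$ and $\int$ coincide on fine grids. On a compact family of continuous functions, $E$ converges to $\int$ uniformly as $n\to\infty$.

For $y$ feasible in (2), we use the notation

$$z_i=A_iA_i^\dagger y_i,\qquad r_i=y_i-z_i,\qquad \sigma_i=\|r_i\|/\|y_i\|,\qquad q=z_1\cdots z_L.$$

Thus $q$ is the response at the starting point $x^0$. Define

$$Q_i=\|y_i\|^2+\frac{\|r_i\|^2}{\mu}=\|y_i\|^2\left(1+\frac{\sigma_i^2}{\mu}\right),\qquad F(y)=\prod_{i=1}^LQ_i.$$

The arithmetic-geometric mean inequality gives $\Phi(y)\ge\mu LF(y)^{1/L}$. Equality can be attained by multiplying the $y_i$ by positive numbers with product one, which preserves $F$ and feasibility. Hence every global minimizer of (2) attains the minimum $F^*$ of $F$ over the feasible set.

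Our lower bounds also cover inexact solutions. We call a feasible $y$ *near-optimal* if $\Phi(y)\le(1+L^{-1/2})\min\Phi$. Such a point satisfies

$$F(y)\le e^{\sqrt L}F^*.\tag{3}$$

Finally, let $\rho(f,g)=\langle f,g\rangle^2/(\|f\|^2\|g\|^2)$, with $\rho(f,0)=0$. Then

$$\|f-g\|^2\ge(1-\rho(f,g))\|f\|^2,\tag{4}$$

with equality when $g$ is optimally scaled.

## 3 Theoretical guarantee for weak regularization

The Mahler measure of a trigonometric polynomial $z\ne0$ is $M(z)=\exp\int\log|z|$. It is multiplicative, and $\int|z|^p\ge M(z)^p$ for $p>0$ by Jensen's inequality.

Akhtari and Vaaler [1, Theorems 1.1 and 1.2] proved that if $z$ has $s+1$ exponential terms, in any number of variables, then its suitably ordered coefficients satisfy $|c_j|\le\binom sjM(z)$, $j=0,\ldots,s$. In one variable, the order is that of the frequencies. Summing the squares gives

$$\|z\|^2\le B\,M(z)^2,\qquad z\in V_i.\tag{5}$$

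Nazarov [9] proved that a univariate $z$ with $s+1$ terms satisfies $\sup|z|\le(c/\operatorname{meas}X)^s\sup_X|z|$ for every set $X$ of positive measure, where $c$ is absolute. It follows that

$$\operatorname{meas}\{|z|\le\tau\|z\|\}\le C\tau^{1/(2d)},\qquad 0\ne z\in V_i,\quad\tau>0.\tag{6}$$

For $D>1$, apply the univariate bound to $\theta\mapsto z(\omega+\theta v)$ and integrate over $\omega$. Here $v\in Z^D$ is chosen so that the numbers $k\cdot v$, $k\in\Gamma_i$, are distinct, which makes each restriction have norm $\|z\|$. For fixed $\tau$, a continuous cutoff shows that (6) also holds on fine grids, with $P$ in place of $\operatorname{meas}$ and a larger $C$.

**Theorem 1** *There is a constant $C=C(d)$ with the following property. Let $b$ be realizable, let the grid be fine, and let $0<\eta\le1$. If*

$$0<\mu\le\eta B^{-L}(CLT)^{-4d-1},$$

*then every global minimizer of (2) gives $\varepsilon(x^0)\le\eta$.*

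**Proof.** After scaling $b$, we may assume that $\|z_i^*\|=1$ for all $i$. Then $F(y)\le F(z^*)=1$. Hölder's inequality and (5) give, on fine grids,

$$\prod_i\|y_i\|^2\ge\left(E|b|^{2/L}\right)^L\ge\tfrac12M(b)^2\ge\tfrac12B^{-L}.$$

Therefore $\prod_i(1+\sigma_i^2/\mu)\le2B^L$, and

$$\sigma^2:=\sum_i\sigma_i^2\le2\mu B^L.$$

By (6), we can choose $\tau=(C_1LT)^{-2d}\le1$ so that $P(|z|\le\tau\|z\|)\le1/(4LT)$ for every nonzero $z\in V_i$. Put $\beta=4\sqrt{LT}\,\sigma/\tau$. If $C$ is large enough, the assumption on $\mu$ gives $\beta\le\sqrt\eta/6$. In particular, $\sigma\le1/2$ and $\|z_i\|\ge\|y_i\|/2$.

Let $S$ consist of the grid points at which

$$|z_i|>\tau\|z_i\|\ \text{ for all }i,\qquad\sum_i r_i^2/\|y_i\|^2\le4T\sigma^2.$$

The choice of $\tau$ and Markov's inequality give $P(\Omega\setminus S)\le1/(2T)$. On $S$, the Cauchy–Schwarz inequality yields $\sum_i|r_i/z_i|\le\beta$. Since $b=q\prod_i(1+r_i/z_i)$ there, we have $|b-q|\le2\beta|q|$ on $S$.

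The polynomial $f=b-q$ has at most $T$ terms, so $f^2\le T\|f\|^2$ everywhere. The complement of $S$ thus carries at most half of $\|f\|^2$. Consequently,

$$\|f\|\le\sqrt8\,\beta\|q\|\le3\beta(\|b\|+\|f\|).$$

This gives $\|f\|\le6\beta\|b\|\le\sqrt\eta\,\|b\|$. $\square$

ALS does not increase the error, so the bound persists after refinement. Since $T\le(2d+1)^L$, an exponentially small $\mu$ is always sufficient.

## 4 Worst-case sub-filter sequences

To match Theorem 1, we need factors that attain equality in (5) while their product stays small. From now on, $D=1$.

Let $a_0\in(0,1/2]$ be the absolute constant of Lemma 3 below, whose proof does not depend on this section. Put

$$\delta=a_0^4/2000,\qquad\gamma=\log(1+\delta^2).$$

Given a large $L$, let $K$ be the largest integer for which the numbers

$$L_0=K(K-1)/2,\qquad G=\lceil12d\gamma^{-1}K\log K\rceil$$

satisfy $L_0+5G\le L$. Then $K\sim\sqrt{2L}$ and $L-L_0=O(\sqrt L\log L)$.

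The first $L_0$ sub-filters form the *core*. Let $k_1,\ldots,k_{L_0}$ list the differences $j'-j$, $1\le j<j'\le K$, with multiplicity. We take

$$\Gamma_i=\{0,\pm k_i,\ldots,\pm dk_i\},\qquad z_i^*(\omega)=|1-e^{\mathrm ik_i\omega}|^{2d}=(2-2\cos k_i\omega)^d.$$

These responses satisfy $M(z_i^*)=1$ and $\|z_i^*\|^2=B$. Their product $b_0$ has degree $\Lambda=d(K^3-K)/6$. It is the $2d$-th power of the modulus of the Vandermonde determinant with nodes $e^{\mathrm ij\omega}$, $j=1,\ldots,K$. Hadamard's inequality therefore gives

$$b_0^2\le H:=K^{2dK}.$$

The core alone already shows the source of the difficulty. Its exact factorization has $F=B^{L_0}$, while the useless point $(b_0,1,\ldots,1)$ has $F\le(1+1/\mu)H$. For $d=2$ and $K=4$, the latter is smaller at $\mu=0.5$. For $d=2$ and $K=10$, it is smaller for every $\mu\ge10^{-42}$.

The remaining sub-filters are *auxiliary*. Each is either a gain, with $\Gamma_i=\{0\}$ and $z_i^*=1$, or a three-tap sub-filter, with $\Gamma_i=\{0,\pm k_i\}$, $k_i\ge K$, and $M(z_i^*)=1$. We require their product $g$ to satisfy $|g|\le4^G$, and we set $b=b_0g$. Then $M(b)=1$. The next two lemmas hold for every such choice.

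The first lemma shows that a small departure from the spaces $V_i$ cannot avoid the cost $B^{L_0}$.

**Lemma 1** *Let $L$ be large and the grid fine. If $y$ is feasible and $\sigma_i\le L^{-60d}$ for all $i$, then $\prod_i\|y_i\|^2\ge B^{L_0}/2$.*

**Proof.** We first show that

$$\int\big|\log|q|-\log|b|\big|=O(L^{-7}).\tag{7}$$

Put $\tau=L^{-20d}$, $u_i=z_i/\|z_i\|$ and $u_i^*=z_i^*/\|z_i^*\|$. The assumption gives $\|r_i\|\le2\tau^3\|z_i\|$. Let $S$ consist of the grid points where

$$|u_i|>\tau,\qquad|u_i^*|>\tau,\qquad|r_i|\le\tau^2\|z_i\|\qquad\text{for all }i.$$

By (6) and Markov's inequality, $P(\Omega\setminus S)=O(L^{-9})$. Consider

$$f=\sum_i\big(\log\max(|u_i|,\tau)-\log\max(|u_i^*|,\tau)\big),\qquad\kappa=\sum_i\log\frac{\|z_i^*\|}{\|z_i\|}.$$

On $S$, we have $y_i=z_i(1+O(\tau))$, so feasibility gives $f=\kappa+O(L\tau)$. Everywhere, $|f|=O(L\log L)$. As $S$ is nonempty, also $|\kappa|=O(L\log L)$. Hence $E|f-\kappa|=O(L^{-7})$.

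The functions $|f-\kappa|$ belong to a compact family of continuous functions, so on fine grids $\int|f-\kappa|=O(L^{-7})$ as well. By (6), removing one truncation at $\tau$ changes this integral by at most

$$\int_0^\tau Cs^{1/(2d)}\,\frac{ds}{s}=O(L^{-10}).$$

Removing all $2L$ truncations proves (7). In particular,

$$\prod_iM(z_i)=1+O(L^{-7}).\tag{8}$$

Next, factor each core response and reflect roots in the unit circle where needed. This gives

$$|z_i(\omega)|=M(z_i)\prod_{j=1}^{2d}|1-\zeta_{ij}e^{\mathrm ik_i\omega}|,\qquad|\zeta_{ij}|\le1,$$

where some $\zeta_{ij}$ may be zero. For $z_i^*$, all these numbers equal one. We use the Fourier series

$$\log|1-\zeta e^{\mathrm i\theta}|=-\operatorname{Re}\sum_{p\ge1}\zeta^pe^{\mathrm ip\theta}/p.$$

The logarithms of the auxiliary responses contain no frequency $p$ with $1\le p<K$. For these $p$, we obtain

$$\int(\log|q|-\log|b|)\cos p\omega=\sum_{i\le L_0:\ k_i\mid p}\ \frac{k_i}{2p}\sum_{j=1}^{2d}\left(1-\operatorname{Re}\zeta_{ij}^{\,p/k_i}\right).$$

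Every term on the right is nonnegative. Taking $p=k_i$ and using (7), we get

$$|1-\zeta_{ij}|^2\le2(1-\operatorname{Re}\zeta_{ij})=O(L^{-7}).$$

Thus $\|z_i\|^2=B\,M(z_i)^2(1+O(L^{-3}))$ for $i\le L_0$. For the other indices, $\|z_i\|\ge M(z_i)$. Multiplying these estimates and using (8) and $\|y_i\|\ge\|z_i\|$ completes the proof. $\square$

Define

$$\mu_0=5e^{\sqrt L}\,16^GH\,B^{-L_0}=B^{-L}e^{O(\sqrt L\log L)}.\tag{9}$$

For $\mu_0\le\mu\le1$, Lemma 1 will force one factor of a near-optimal point away from its space. Once this cost is paid, there is little room left for nonconstant auxiliary responses.

To state this precisely, call an auxiliary three-tap response $u+v\cos k_i\omega$ *flat* if $|v|<a_0|u|$. Let $\nu(y)$ be the number of auxiliary three-tap responses $z_i$ that are not flat. Call a nonempty set $S\subset\Omega$ *balanced* if

$$\Big|E_Sz^p-\int z^p\Big|\le1/L\qquad\text{for }p=2,4,\ \text{all }i,\ \text{and all }z\in V_i\text{ with }\|z\|=1.$$

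A fine grid is itself balanced.

**Lemma 2** *Let $L$ be large, the grid fine, $\mu_0\le\mu\le1$, and $y$ near-optimal. Let $S$ be balanced, with $S=\Omega$ or $P(S)\ge L\mu$. Then*

$$e^{\gamma\nu(y)}\,P(S)\left(E_S|b|^{1/L}\right)^{2L}\le e^K\mu F^*.\tag{10}$$

**Proof.** The feasible point $(b,1,\ldots,1)$ gives

$$F^*\le2\|b\|^2/\mu\le2\cdot16^GH/\mu.\tag{11}$$

By (3) and (9), $F(y)<B^{L_0}/2$. Lemma 1 then provides an index $i_0$ with $\sigma_{i_0}>L^{-60d}$. For this index,

$$P(S)(E_S|y_{i_0}|)^2\le\|y_{i_0}\|^2\le\mu L^{120d}Q_{i_0}.\tag{12}$$

Consider a response $z=u+v\cos k_i\omega$ of norm one that is not flat. Since $u^2+v^2/2=1$, we have $v^4\ge a_0^4/4$ and $z^2\le3$. Also $\int(z^2-1)^2\ge v^4/8$. As $S$ is balanced and $(|z|+1)^2<8$,

$$E_S(|z|-1)^2\ge\tfrac18E_S(z^2-1)^2\ge\frac{v^4}{64}-\frac3{8L}.$$

Expanding the left side gives $E_S|z|\le1-a_0^4/512+1/L\le1-2\delta$ for large $L$. Therefore $E_S|z_i|\le\alpha_i\|z_i\|$, where $\alpha_i=1-2\delta$ for the indices counted by $\nu(y)$, and $\alpha_i^2=1+1/L$ for the others.

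We claim that

$$(E_S|y_i|)^2\le\begin{cases}e^{-\gamma}Q_i,&\text{if }i\text{ is counted by }\nu(y),\\(1+2/L)Q_i,&\text{otherwise.}\end{cases}\tag{13}$$

If $P(S)\ge L\mu$, the Cauchy–Schwarz inequality gives

$$(E_S|y_i|)^2\le\left(\alpha_i\|z_i\|+\frac{\|r_i\|}{\sqrt{L\mu}}\right)^2\le(\alpha_i^2+1/L)Q_i.$$

This implies (13), since $(1-2\delta)^2+1/L\le(1-\delta)^2\le e^{-\gamma}$ for large $L$.

If $S=\Omega$, then $(E|y_i|)^2\le\|y_i\|^2\le Q_i/(1+\sigma_i^2)$, because $\mu\le1$. This proves (13) unless $i$ is counted by $\nu(y)$ and $\sigma_i<\delta$. In that case, $E|y_i|\le(1-2\delta)\|z_i\|+\|r_i\|\le(1-\delta)\|y_i\|$, which again gives (13).

By Hölder's inequality, $(E_S|b|^{1/L})^L\le\prod_iE_S|y_i|$. We use (12) for $i_0$ and (13) for the other indices. The left side of (10) is then at most $e^3L^{120d}\mu F(y)$. The result follows from (3), since $e^{3+\sqrt L}L^{120d}\le e^K$ for large $L$. $\square$

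**Theorem 2** *For fixed $d\ge1$ and every sufficiently large $L$, there is a one-dimensional sequence of $L$ sub-filters, of total length $O(L^2\log L)$, and a realizable $b$ with the following property. On fine grids, for every $\mu\in[\mu_0,1]$, every near-optimal point of (2) gives*

$$\varepsilon(x^0)\ge1-e^{-\sqrt L}.$$

**Proof.** Put $R=2\Lambda+1$. We take $G$ auxiliary sub-filters with taps $\{0,\pm R\}$ and product

$$g(\omega)=2\cos GR\omega=\prod_{j=1}^G\left(2\cos R\omega-2\cos\frac{(2j-1)\pi}{2G}\right).$$

Each factor has Mahler measure one. The other auxiliary sub-filters are gains. The total length is $2(\Lambda+GR)+1=O(L^2\log L)$.

Apply Lemma 2 with $S=\Omega$. Since $M(b)=1$, we have $(E|b|^{1/L})^{2L}\ge1/2$ on fine grids. The first inequality in (11) gives $\mu F^*\le8H$. Hence

$$\gamma\nu(y)\le\log(16e^KH)\le3dK\log K\le\gamma G/4.$$

In particular, at least $G/2$ of the auxiliary three-tap responses are flat.

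If $q=0$, the error is one. Otherwise, write $q(\omega)=q_0(\omega)q_1(R\omega)$, where $q_0$ has degree at most $\Lambda$ and $q_1(\theta)=\prod_j(u_j+v_j\cos\theta)$. Since $R>2\Lambda$, inner products of functions of this form split into two factors. Thus

$$\rho(b,q)=\rho(b_0,q_0)\,\rho(\cos G\theta,q_1)\le\rho(\cos G\theta,q_1).$$

Here $\langle\cos G\theta,q_1\rangle=\prod_j(v_j/2)$. The coefficient bound preceding (5) gives

$$\|q_1\|\ge M(q_1)\ge\prod_j\tfrac12\max(|u_j|,|v_j|).$$

It follows that $\rho(b,q)\le2a_0^{G}\le2^{1-G}\le e^{-\sqrt L}$, and (4) completes the proof. $\square$

## 5 Refinement by alternating least squares

A poor starting point might still be repaired by ALS. We now change the auxiliary sub-filters to exclude this. An ALS step minimizes (1) over one block $x_i$ and takes the minimum-norm solution if there are several. The blocks may be visited in any order.

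We use groups of five three-tap sub-filters with the product

$$h(\theta)=2+2\cos5\theta=\prod_{j=1}^5\left(2\cos\theta-2\cos\frac{(2j-1)\pi}5\right).$$

For $a\in R^5$ with Euclidean norm $|a|$, put

$$q_a(\theta)=\prod_{j=1}^5(1+a_j\cos\theta),\qquad\rho(a)=\rho(h,q_a).$$

**Lemma 3** *There are a constant $a_0\in(0,1/2]$ and a set $U\supset(-a_0,a_0)^5$ with the following properties.*

*(i) $\rho(a)\le2/3$ for all $a\in U$.*

*(ii) Let $a\in U$, and replace one factor of $q_a$ by the function $u+v\cos\theta$ that minimizes the distance of the product to $h$. Then $u\ne0$, and replacing the corresponding $a_j$ by $v/u$ gives a point of $U$.*

**Proof.** Write $q_a=\sum_{j=0}^5c_j\cos j\theta$, and let $e_1,e_2$ be the first two elementary symmetric functions of $a$. As $a\to0$,

$$c_0=1+O(|a|^2),\quad c_1=e_1+O(|a|^3),\quad c_2=e_2/2+O(|a|^4),\quad c_5=O(|a|^5).$$

Hence $|a|^2=e_1^2-2e_2=c_1^2-4c_2+O(|a|^4)$. It follows that $c_1^2+c_2^2$ is at least a constant multiple of $|a|^4$ for small $a$. For some $c>0$, we obtain

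$$\rho(a)=\frac{(2c_0+c_5)^2}{6\left(c_0^2+\frac12\sum_{j\ge1}c_j^2\right)}\le\frac23\cdot\frac{1+O(|a|^5)}{1+c|a|^4}.$$

So there is $r>0$ such that $\rho(a)<\rho(0)=2/3$ for $0<|a|\le r$. Put

$$\rho_1=\max_{|a|=r}\rho(a),\qquad U=\{a:\ |a|<r,\ \rho(a)>\rho_1\}.$$

This is an open neighborhood of zero, so it contains a cube $(-a_0,a_0)^5$. It satisfies (i).

For (ii), first scale the chosen factor optimally, and then move it along a line segment to the minimizing factor. By convexity, the squared distance of the product to $h$ stays at most $(1-\rho(a))\|h\|^2$. By (4), the value of $\rho$ stays at least $\rho(a)>\rho_1$.

In particular, the moving factor is never the zero function. Its ratio $v/u$ therefore varies continuously in the projective line. The parameter vector cannot meet the sphere $|a|=r$, and so it remains in $U$. $\square$

The product of $G$ such groups is as large as $4^G$, and the estimate (11) is now too weak. We shall apply Lemma 2 on a level set of this product, chosen according to $\mu$, and compare with a feasible point truncated at a nearby level.

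We need Cramér's theorem [4], [5, Section 2.2] in the following form. Let $X_1,X_2,\ldots$ be independent and identically distributed, with mean zero, a moment generating function that is finite near zero, and essential supremum $t_{\max}>0$. Then, for $0<t<t_{\max}$,

$$\lim_{G\to\infty}G^{-1}\log\operatorname{Prob}(X_1+\ldots+X_G>Gt)=-I(t),$$

where $I$ is finite and strictly increasing on $[0,t_{\max})$, and $I(0)=0$.

**Theorem 3** *For fixed $d\ge1$ and every sufficiently large $L$, there is a one-dimensional sequence of $L$ sub-filters with $T=e^{O(\sqrt L\log L)}$, and a realizable $b\ge0$, with the following property. On fine grids, for every $\mu\in[\mu_0,1]$ and every near-optimal point of (2), all ALS iterates $x$ started from $x^0$ satisfy*

$$\varepsilon(x)\ge1-e^{-\sqrt L}.$$

**Proof.** Let $R>\max(2\Lambda,10)$ be an integer to be chosen below. For each $l=1,\ldots,G$, we take five auxiliary sub-filters with taps $\{0,\pm R^l\}$ and product $h(R^l\omega)$. The others are gains. Thus

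$$g(\omega)=\prod_{l=1}^Gh(R^l\omega),\qquad0\le g\le4^G,\qquad T\le(2\Lambda+1)11^G.$$

*Level sets.* Put $J=\lceil24/\gamma\rceil$ and $\lambda_j=4^{jG/J}$. Let $S_0=\Omega$, let $S_j=\{\omega\in\Omega:g(\omega)>\lambda_j\}$ for $j\ge1$, and let $p_j=P(S_j)$. The sets $S_j$ with $j\ge J$ are empty. We claim that $R$ can be chosen so that, on fine grids and for all $0\le j<J$,

$$S_j\text{ is balanced},\qquad\left(E_{S_j}b^{1/L}\right)^{2L}\ge\lambda_j^2/2,\qquad p_{j+1}\le L^{-3}p_j.\tag{14}$$

Suppose first that $\omega,R\omega,\ldots,R^G\omega$ are replaced by independent uniform angles $\theta_0,\ldots,\theta_G$. Each level set is then independent of $\theta_0$. It is also invariant under the rotation of any one $\theta_l$, $l\ge1$, by $2\pi/5$. Conditioning on it therefore preserves the mean of every function of $\theta_0$, and of every trigonometric polynomial of degree at most four in $\theta_l$. So the balance conditions hold with zero error.

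In this model, the second condition holds with $\lambda_j^2$ in place of $\lambda_j^2/2$. For $j=0$, this follows from Jensen's inequality. For $j\ge1$, it follows from independence and $\int b_0^{1/L}\ge1$.

For the third condition, apply Cramér's theorem to $\log h(\theta_l)$. This variable has mean zero and essential supremum $\log4$, and $h^s$ is integrable for $s>-1/2$. We get $p_j>0$ and $p_{j+1}\le e^{-cG}p_j\le\frac12L^{-3}p_j$ for $j<J$, some $c>0$, and all large $L$.

Now fix $L$. For each nonzero integer vector $(c_0,\ldots,c_G)$, we have $\sum_lc_lR^l\ne0$ for all large $R$. By Weyl's criterion, the distribution of $(\omega,R\omega,\ldots,R^G\omega)$ over $\Omega$ converges weakly to the uniform one, as first $n$ and then $R$ tend to infinity. The finitely many level sets have boundaries of measure zero, and the functions averaged over them form a compact family of continuous functions. This proves (14). Note that $R$ does not depend on $\mu$.

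*Counting the responses that are not flat.* Given $\mu\in[\mu_0,1]$, let $j_*$ be the largest $j$ such that $j=0$ or $p_j\ge L\mu$. Then $j_*<J$. Put

$$W=\max_{0\le j\le j_*}\lambda_j^2p_j.$$

Lemma 2 applies to every $S_j$ with $j\le j_*$. Together with (14), it gives

$$e^{\gamma\nu(y)}W\le2e^K\mu F^*.\tag{15}$$

To bound $F^*$, put $\lambda=\lambda_{j_*+2}$ and consider the feasible point

$$\tilde y_1=b_0\min(g,\lambda),\qquad\tilde y_i=\max(1,g/\lambda)^{1/(L-1)},\quad i=2,\ldots,L.$$

If $j$ is the largest index not exceeding $j_*$ with $\omega\in S_j$, then $\min(g(\omega),\lambda)\le\lambda_{j+2}$. Therefore

$$\tilde Q_1\le\frac{2H}\mu\sum_{j\le j_*}p_j\lambda_{j+2}^2\le\frac{2HJ}\mu\,4^{4G/J}W.$$

For $i\ge2$, we have $1\le\tilde y_i\le2$, because $L-1\ge2G$. Moreover, $\tilde y_i=1$ outside $S_{j_*+2}$, and

$$p_{j_*+2}\le L^{-3}p_{j_*+1}\le\mu/L^2.$$

Since $1\in V_i$, it follows that

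$$\tilde Q_i\le\|\tilde y_i\|^2+\|\tilde y_i-1\|^2/\mu\le1+4/L^2.$$

Hence $\mu F^*\le4HJ\,4^{4G/J}W$. Substituting this in (15), we obtain for large $L$

$$\gamma\nu(y)\le\log(8Je^KH)+\frac{4G}J\log4\le3dK\log K+\frac{\gamma G}4\le\frac{\gamma G}2.$$

Thus, at $x^0$, at least $G/2$ groups consist of five flat responses. The parameter vectors $a$ of these groups lie in $U$.

*The ALS iterates.* The response at any iterate has the form $q_0(\omega)\prod_lq_l(R^l\omega)$, where $q_0$ has degree at most $\Lambda$ and $q_l$ is the product in group $l$. If $\sum_lc_lR^l=0$ with integers $|c_l|<R$, then all $c_l$ vanish. Inner products of such responses therefore split over the groups. In particular,

$$\rho(b,q)=\rho(b_0,q_0)\prod_{l=1}^G\rho(h,q_l).\tag{16}$$

Consider a step on a factor $z$ in group $l$. Let $w$ be the product of the other four factors in that group. Let $b'$ and $q'$ be the ideal and actual products over all sub-filters outside the group. The step minimizes

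$$\|b\|^2-2\langle b',q'\rangle\langle h,zw\rangle+\|q'\|^2\|zw\|^2.$$

Its result is either zero or a nonzero multiple of the minimizer of $\|h-zw\|$.

As long as no ALS step returns zero, Lemma 3 keeps each of the $G/2$ groups in $U$. By (16), we then have $\rho(b,q)\le(2/3)^{G/2}$.

If a step on some block returns zero, repeating it returns zero again. A step on another block then has a zero matrix and also returns zero. After that, all subproblems have zero matrices, so the response remains zero.

In both cases, (4) gives $\varepsilon(x)\ge1-(2/3)^{G/2}\ge1-e^{-\sqrt L}$. $\square$

The examples are compatible with the assumption $b>0$ made in [2]. The zeros of $b$ correspond to finitely many roots of unity, and the grid avoids them when $n$ is a large power of two. The signs of $b$ in Theorem 2 can then be moved into the rows of $A_1$.

## 6 Conclusions

For realizable sequences of zero-phase sub-filters with at most $2d+1$ taps each and $e^{o(L)}$ taps in total, on fine grids, the worst-case threshold for $\mu\in(0,1]$ is $\binom{4d}{2d}^{-L+o(L)}$. Above it, even a search that solves (2) exactly, followed by ALS, can do almost no better than the zero filter. A worst-case guarantee thus requires quadratic forms in (2) whose condition number $(1+\mu)/\mu$ is exponential in $L$.

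The lower bounds are asymptotic, and their constants are very large. They do not contradict the experiments with five sub-filters in [2]. In Theorem 3 we bound the number of taps, but not the spacing between them. It remains open whether ALS can also be trapped by a filter of polynomial length, and what the exact rate is when $T$ is exponential in $L$.
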